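# Covariance Growth Laws for Block-Diagonal Feedback in Stochastic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance steering-based stochastic model predictive control (CS-SMPC) obtains a convex program with block-diagonal gains by feeding back the noise response of the uncontrolled plant. We ask how small such feedback can keep the state covariance. For a controllable time-invariant plant with nondegenerate Gaussian noise, let $V_N$ be the least peak variance attainable over $N$ steps. If the spectral radius $\rho$ exceeds one, then $V_N$ equals $\rho^N$ up to a polynomial factor, so the best gains remove exactly half of the open-loop exponent. If $\rho=1$, then $V_N$ has order $N^{2\nu-1}$, where the integer $\nu\ge1$ is determined by an explicit subspace inclusion. For the scalar integrator, $V_N$ is asymptotically $e^{-\pi/2}$ times the open-loop variance. Consequently, whenever $\rho\ge1$ and the state constraint set is bounded, the recursive feasibility claimed for CS-SMPC fails at the longest feasible horizon. Anchoring the noise filter at the previous solution restores recursive feasibility with the same number of variables. Under bounded constraints, detectability and strict feasibility, repeated anchoring converges to the best causal affine policy at a linear rate that depends on the feasibility margin but not on the horizon.

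## 1. Introduction

A stochastic model predictive controller that optimizes its feedback online needs a tractable class of policies. State feedback uses one gain per step, but the chance-constrained problem is not convex in these gains [3]. Feedback from all past disturbances gives a convex problem, with a number of gains that is quadratic in the horizon [4, 5].

Okamoto and Tsiotras [1, 2] proposed a class with both advantages. The disturbances drive a copy of the uncontrolled plant, and the input is affine in the current state of that copy. The gain matrix is then block diagonal and the problem is convex. Their CS-SMPC scheme [1] combines this class with an assignable terminal covariance, and Theorem 3 of [1] asserts that the scheme is recursively feasible.

Later work has mostly developed alternatives. These include truncated disturbance feedback [6] and semidefinite programs in the covariances [7, 8]. In the latter, chance constraints are nonconvex, and the iterative methods of [9, 10] come with local optimality guarantees. Kumagai and Oguri [11] showed that an optimal history-dependent affine policy can be realized by state feedback. In [10], they observed numerically that the block-diagonal class can be suboptimal or infeasible. Knaup and Tsiotras [12] proved recursive feasibility for full lower-triangular gains, and described the diagonal restriction as a computational economy. We know of no earlier result that quantifies what this restriction loses.

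This paper makes three contributions. First, we find the growth of the least peak variance for controllable plants with nondegenerate noise. In the table, $\rho$ is the spectral radius and $m$ is the size of the largest Jordan block among eigenvalues of modulus $\rho$. The scalar rows assume unit noise variance. State feedback keeps the variance bounded in every row.

| Plant | No feedback | Best block-diagonal gains |
|---|---|---|
| $\rho>1$ | $\asymp N^{2m-2}\rho^{2N}$ | between $c\rho^N$ and $CN^{2m-2}\rho^N$ |
| $\rho>1$, one input | $\asymp N^{2m-2}\rho^{2N}$ | $\asymp N^{2m-2}\rho^N$ |
| $\rho=1$ | $\asymp N^{2m-1}$ | $\asymp N^{2\nu-1}$, with $\nu$ given by (9) |
| scalar, $\rho=1$ | $N$ | $(e^{-\pi/2}+o(1))N$ |
| scalar, $\rho<1$ | $\to1/(1-\rho^2)$ | $\to1/(1-\rho^4)$ |

Second, we show that the recursive feasibility assertion of [1] is false. We give a general obstruction for $\rho\ge1$ with bounded state constraints, and an example in which feasibility is lost with probability one.

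Third, we show that the loss comes from running the filter in open loop. When the filter follows the latest closed loop, a program with the same number of variables is recursively feasible. Under boundedness, detectability and a strict feasibility margin, each solve also removes a horizon-independent fraction of the gap to full disturbance feedback.

Section 2 states the problem and Section 3 proves the growth laws. Section 4 treats recursive feasibility and the anchored filter. Section 5 gives examples, and Section 6 concludes.

## Notation

We write $\mathcal R(M)$ for the range of a matrix, $M^+$ for its pseudoinverse, and $\langle A\mid\mathcal B\rangle=\sum_{i\ge0}A^i\mathcal B$ for a subspace $\mathcal B$. For an eigenvalue $\lambda$ of $A$, $\Pi_\lambda$ is the spectral projector and $A_\lambda=A-\lambda I$. Spaces are complexified where needed. The forward difference is $\Delta$, standard deviation is $\operatorname{sd}$, and $\|\xi\|_2^2=\mathbb E\|\xi\|^2$ for a random vector.

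Positive constants $c,C$ may change from line to line. They never depend on the horizon or on the gains being optimized. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2. Problem Statement

### 2.1 Problem Formulation

Consider the plant
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_0\sim\mathcal N(\mu_0,\Sigma_0),\tag{1}$$
with $x_t\in\mathbb R^{n_x}$ and $u_t\in\mathbb R^{n_u}$. The $w_t$ are standard Gaussian vectors, independent of each other and of $x_0$. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $x_t$. The following assumption holds throughout.

**Assumption 1.** The pair $(A,B)$ is controllable and $DD^\top\succ0$.

The block-diagonal policy of [1, 2] is
$$u_t=v_t+K_ty_t,\qquad y_{t+1}=Ay_t+Dw_t,\qquad y_0=x_0-\mu_0,\tag{2}$$
with deterministic $v_t$ and $K_t$. Our object is the least peak variance
$$V_N=\inf_{K_0,\dots,K_{N-1}}\ \max_{1\le t\le N}\operatorname{tr}\Sigma_t,\qquad\Sigma_0=0.\tag{3}$$
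The gains may depend on $N$, and control effort is free. The sequence $V_N$ is nondecreasing.

### 2.2 SMPC Formulation

Let $\mathcal X=\bigcap_i\{x:\alpha_{x,i}^\top x\le\beta_{x,i}\}$ and $\mathcal U=\bigcap_j\{u:\alpha_{u,j}^\top u\le\beta_{u,j}\}$ be polyhedra, with risk levels $p_{x,i},p_{u,j}\in(0,1/2)$. Let $Q,P_{\rm mean}\succeq0$ and $R,\Sigma_f\succ0$. Problem $\mathcal P_N(\mu_0,\Sigma_0)$ is
$$\begin{aligned}
\min\quad&J=\mathbb E\sum_{t=0}^{N-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+\mu_N^\top P_{\rm mean}\mu_N\\
\text{subject to}\quad&(1),\qquad\mu_N\in\mathcal X_f^\mu,\qquad\Sigma_N\preceq\Sigma_f,\\
&\Pr(\alpha_{x,i}^\top x_t\le\beta_{x,i})\ge1-p_{x,i},\qquad0\le t<N,\\
&\Pr(\alpha_{u,j}^\top u_t\le\beta_{u,j})\ge1-p_{u,j},\qquad0\le t<N.
\end{aligned}\tag{4}$$

At time $k$, CS-SMPC solves $\mathcal P_N(x_k,0)$ over the policies (2) and applies the first input. If this problem is infeasible, the scheme falls back on the mean and covariance predicted at time $k-1$.

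The *terminal conditions* of [1] require a gain $\tilde K$ with
$$\Sigma_f=(A+B\tilde K)\Sigma_f(A+B\tilde K)^\top+DD^\top,\qquad(A+B\tilde K)\mathcal X_f^\mu\subseteq\mathcal X_f^\mu.$$
They also require $(x,\tilde Kx)$ to satisfy the chance constraints whenever $x\sim\mathcal N(\mu,\Sigma_f)$ with $\mu\in\mathcal X_f^\mu$.

## 3. Covariance Growth under Block-Diagonal Feedback

### 3.1 The Noise Response

Under (2) with $\Sigma_0=0$, we have $x_t-\mu_t=\sum_{s=1}^t\Psi(t,s)Dw_{s-1}$, where
$$\Psi(t,s)=A^{t-s}+\sum_{j=s}^{t-1}A^{t-1-j}BK_jA^{j-s}.\tag{5}$$
Since $DD^\top\succ0$,
$$\operatorname{tr}\Sigma_t\asymp\sum_{s=1}^t\|\Psi(t,s)\|^2.\tag{6}$$
Direct substitution in (5) gives
$$\Psi(t+1,s)-A\Psi(t,s)=BK_tA^{t-s},\tag{7a}$$
$$\Psi(t,s)-\Psi(t,s+1)A=A^{t-1-s}BK_s,\tag{7b}$$
and, for $s\le r\le t$,
$$A^{t-s}=A^{t-r}\Psi(r,s)+\Psi(t,r)A^{r-s}-\Psi(t,s).\tag{8}$$

Identity (8) is the basic obstruction. It recovers the open-loop response from three controlled responses, whatever the gains are.

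**Remark 1.** Nonlinear functions of $y_t$ do not lower $V_N$. Suppose that $u_t=\varphi_t(y_t)$ is square integrable. By joint Gaussianity, its orthogonal projection onto the affine functions of the noise has the form $v_t+K_ty_t$. This projection preserves (1) and does not increase covariances.

In the proofs below, $V=\max_{t\le N}\operatorname{tr}\Sigma_t$ denotes the peak variance of an arbitrary gain sequence.

### 3.2 Unstable Plants

Recall that $m$ is the size of the largest Jordan block among eigenvalues of modulus $\rho$.

**Theorem 1.** *Under Assumption 1, if $\rho>1$ then*
$$c\rho^N\le V_N\le CN^{2m-2}\rho^N.$$
*If also $n_u=1$, then $V_N\asymp N^{2m-2}\rho^N$.*

*Proof.* By monotonicity, it suffices to treat large odd $N=2h+1$. Put $a_\tau=(1+\tau)^{m-1}\rho^\tau$, so that $\|A^\tau\|\asymp a_\tau$.

*Upper bound.* Let $n=n_x$. By controllability, there are matrices $U_i$ with $\sum_{i=0}^{n-1}A^{n-1-i}BU_i=-I$. Set $K_{h+i}=U_iA^{n-i}$ for $0\le i<n$, and set all other gains to zero. Then $\Psi(h+n,h)=0$, and hence
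$$\Psi(t,s)=A^{t-h-n}\Psi(h+n,h)A^{h-s}=0\qquad(s\le h,\ t\ge h+n).$$
For every other pair, $t-s\le h+n$, and each nonzero summand in (5) has one exponent smaller than $n$. Thus $\|\Psi(t,s)\|\le Ca_{t-s}$, and (6) gives $V_N\le Ca_h^2$.

*Lower bound.* Choose an eigenvalue $\lambda$ of modulus $\rho$ with a block of size $m$. Compress $A$, $B$, $K_j$ and $\Psi$ to $\mathcal R(\Pi_\lambda)$. Identities (5), (7) and (8) persist, as does the bound $\|\Psi(t,s)\|\le C\sqrt V$. On this space $A^{-\tau}$ decays exponentially.

Apply (8) with $(s,r,t)=(1,h+1,N)$, multiply by $A^{-h}$, and take traces:
$$\operatorname{tr}A^h=\operatorname{tr}\Psi(h+1,1)+\operatorname{tr}\Psi(N,h+1)-\operatorname{tr}\big(A^{-h}\Psi(N,1)\big).$$
The left side has modulus at least $\rho^h$, so $\rho^h\le C\sqrt V$.

*One input.* The compressed $B$ is now a cyclic vector, so $\|A^\tau B\|\asymp a_\tau$. From (7a) and (7b),
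$$\|BK_jA^{j-1}\|\le C\sqrt V,\qquad\|K_j\|\le C\sqrt V/a_{2h-j}.$$
By (5),
$$A^h=A^{-h}\Psi(N,1)-\sum_{j=1}^{2h}A^{h-j}BK_jA^{j-1}.$$
The first estimate bounds the sum over $j>h$ by $C\sqrt V$. The second bounds each term with $j\le h$ by $C\sqrt V\,a_{h-j}\rho^{-2(h-j)}$, which is summable in $h-j$. Hence $a_h\le C\sqrt V$. ∎

### 3.3 Plants with Spectral Radius One

Suppose that $\rho=1$. Let $\chi$ be the characteristic polynomial of the strictly stable part of $A$, and put
$$S=\chi(A)\prod_{|\lambda|=1}A_\lambda,$$
where the product is over distinct eigenvalues. This real matrix vanishes on the stable subspace. On $\mathcal R(\Pi_\lambda)$ with $|\lambda|=1$, it equals $A_\lambda$ times an invertible commuting factor. Thus $S$ is nilpotent of index $m$, and for $k\ge1$ the vectors $x\in\ker S^k$ satisfy $A^\tau x=O(\tau^{k-1})$.

Define
$$\mathcal B_k=\mathcal R(B)\cap\ker S^k,\qquad\nu=\min\big\{k\ge1:\ \mathcal R(S^k)\subseteq\langle A\mid\mathcal B_k\rangle\big\}.\tag{9}$$
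Informally, the inclusion says that all growth faster than $\tau^{k-1}$ can be cancelled using only input directions that do not excite such growth themselves.

**Theorem 2.** *Under Assumption 1, if $\rho=1$ then*
$$V_N\asymp N^{2\nu-1},$$
*and a single constant gain attains this order. Moreover, $\lceil m/2\rceil\le\nu\le m$, with $\nu=m$ if $n_u=1$ and $\nu=\lceil m/2\rceil$ if $\operatorname{rank}B=n_x$.*

*Proof.* The inclusion in (9) holds for $k=m$. For any $k$ it implies $S^{2k}=0$, and the converse is true when $\operatorname{rank}B=n_x$. If $n_u=1$ and $k<m$, controllability gives $S^kB\ne0$, so $\mathcal B_k=\{0\}$ and the inclusion fails. This proves the statements about $\nu$.

*Upper bound.* We define a constant gain $K$ on a Jordan basis, and write $\Psi(\tau)=\Psi(s+\tau,s)$. Set $K=0$ on the stable chains and on the chains of length at most $\nu$. On these, $\Psi(\tau)=A^\tau=O(\tau^{\nu-1})$.

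Let $g,A_\lambda g,\dots$ be a longer chain with $|\lambda|=1$. By (9), $A_\lambda^\nu g\in\sum_{i\ge0}A_\lambda^i\mathcal B_\nu$. Also $\Pi_\lambda A_\lambda^i\mathcal B_\nu=\{0\}$ for $i\ge\nu$. Hence there are vectors $u_i$ with $Bu_i\in\mathcal B_\nu$ such that
$$e=A_\lambda^\nu g+\sum_{i=0}^{\nu-1}A_\lambda^{\nu-1-i}Bu_i$$
satisfies $\Pi_\lambda e=0$. It follows that $e=(I-\Pi_\lambda)e\in\ker S^\nu$. Set $KA_\lambda^ig=u_i$ for $i<\nu$, and $K=0$ on the rest of the chain.

The function $(\zeta I-A)^{-1}\big((\zeta-\lambda)^iI-A_\lambda^i\big)$ is a polynomial in $\zeta$. Therefore (5) gives
$$\begin{aligned}
\sum_{\tau\ge0}\Psi(\tau)g\,\zeta^{-\tau-1}
&=(\zeta I-A)^{-1}\Big[g+\sum_{i<\nu}Bu_i(\zeta-\lambda)^{-i-1}\Big]\\
&=(\zeta-\lambda)^{-\nu}\big[(\zeta I-A)^{-1}e+\text{polynomial}\big].
\end{aligned}$$
All poles lie in the closed unit disk, and those on the circle have order at most $\nu$. Thus $\Psi(\tau)g=O(\tau^{\nu-1})$.

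Since $\mathcal R(BK)\subseteq\ker S^\nu$, (7b) gives $\Psi(\tau)A=\Psi(\tau+1)+O(\tau^{\nu-1})$. The bound on $g$ therefore extends to its whole chain, and $\Psi(\tau)=O(\tau^{\nu-1})$. Replacing $K$ by its real part replaces $\Psi$ by its real part. By (6), $V_N\le CN^{2\nu-1}$.

*Lower bound.* We may take $N=5h$ with $h$ large. Fix arbitrary gains, and put $k=\nu-1$ and $\sigma=(V/N)^{1/2}$. We must show that $\sigma\ge ch^k$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_{1\le s\le t\le N}\|\Psi(t,s)\|\le Ch^2\sigma.\tag{10}$$

We use the following fact on $I_-=\{1,\dots,h\}$ and $I_+=\{4h+1,\dots,5h\}$.

**(LS)** Write the least-squares polynomial fit of degree less than $m$ to a sequence $f$ on $I_\pm$ in powers of $\tau/h$. Its coefficients are bounded by $Ch^{-1}\sum_{\tau\in I_\pm}\|f(\tau)\|$.

This holds because the normalized Gram matrices of these powers converge to positive definite matrices.

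Let $\omega$ be a probability vector supported in $[2h,3h]$, obtained by sampling a fixed smooth bump at spacing $1/h$. Then $|\Delta^i\omega|\le Ch^{-1-i}$ for $i\le m$. Define the averaged gains $\bar K_j=\sum_a\omega(a)K_{a+j}$.

*Step 1: inputs outside $\mathcal B_k$ are small on average.* Let $0\le j<k$. By (7b),
$$A^\tau BK_{a+j}=\Psi(a+j+\tau+1,a+j)-\Psi(a+j+\tau+1,a+j+1)A.$$
Averaging and using (10), we get $h^{-1}\sum_{\tau\in I_-}\|A^\tau B\bar K_j\|\le C\sigma$.

For $|\lambda|=1$, the sequence $\lambda^{-\tau}A^\tau\Pi_\lambda B\bar K_j$ is a polynomial of degree less than $m$. Its $k$th difference at zero is $\lambda^{-k}A_\lambda^k\Pi_\lambda B\bar K_j$, and by (LS) this is $O(\sigma h^{-k})$. Summing over $\lambda$ gives
$$\|S^kB\bar K_j\|\le C\sigma h^{-k},\qquad0\le j<k.\tag{11}$$

*Step 2: one derivative of the response cannot be cancelled.* If $k\ge1$, the inclusion in (9) fails at $k$. So there are $|\lambda|=1$, a vector $g\in\mathcal R(\Pi_\lambda)$ and a row vector $\ell$ with
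$$\ell A_\lambda^kg\ne0,\qquad\ell\,\langle A\mid\mathcal B_k\rangle=\{0\}.$$
Such a choice also exists for $k=0$, where $\mathcal B_0=\{0\}$. Since $\Pi_\lambda$ is a polynomial in $A$, we may assume $\ell=\ell\Pi_\lambda$.

Put $\phi(t,s)=\lambda^{s-t}\ell\,\Psi(t,s)g$. By (5),
$$(\Delta_t^k\phi)(a,a)=\lambda^{-k}\ell A_\lambda^kg+\sum_{i+j<k}c_{ij}\,\ell A^iBK_{a+j}A^jg,$$
where the $c_{ij}$ depend only on $k$ and $\lambda$. Each row $\ell A^iB$ vanishes on $\ker(S^kB)$, so it factors through $S^kB$. Hence (11) yields
$$T:=\sum_a\omega(a)(\Delta_t^k\phi)(a,a)=\lambda^{-k}\ell A_\lambda^kg+O(\sigma h^{-k}).\tag{12}$$

*Step 3: the same derivative is controlled by $\sigma$.* In (5), write $\sum_{j=s}^{t-1}=\sum_{j=1}^{t-1}-\sum_{j=1}^{s-1}$, using the inverse of $A$ on $\mathcal R(\Pi_\lambda)$. This extends $\phi$ to $\{1,\dots,N\}^2$ as a sum $\phi_1+\phi_2$. Here $\phi_1$ is a polynomial in $s$ for each $t$, and $\phi_2$ is a polynomial in $t$ for each $s$. Both degrees are less than $m$.

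Let $\mathcal I_s$ be the least-squares fit in $s$ over $I_-$, and let $\mathcal I_t$ be the fit in $t$ over $I_+$. These operators commute, so $(1-\mathcal I_t)(1-\mathcal I_s)\phi=0$. This is the blending identity of approximation theory [13]. For $h<s\le t\le4h$ it gives
$$\phi(t,s)=\mathcal I_s\phi+\mathcal I_t(1-\mathcal I_s)\phi=\sum_{i<m}(s/h)^if_i(t)+\sum_{i<m}(t/h)^i\tilde f_i(s).$$
In this range the fits use only values $\phi(t',s')$ with $s'\le t'$. By (LS) and (10),
$$\sum_{h<t\le4h}|f_i(t)|+\sum_{h<s\le4h}|\tilde f_i(s)|\le Ch\sigma.$$

Insert this representation in $T$. In the terms with $\tilde f_i$, the differences fall on $(t/h)^i$ and contribute $O(h^{-k})$, while $\omega=O(h^{-1})$. In the terms with $f_i$, sum by parts $k$ times. The differences then fall on $\omega(a)(a/h)^i$ and contribute $O(h^{-1-k})$. Thus $|T|\le C\sigma h^{-k}$.

Comparing with (12) gives $0<|\ell A_\lambda^kg|\le C\sigma h^{-k}$. Therefore $V=N\sigma^2\ge cN^{2\nu-1}$. ∎

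### 3.4 Sharp Constants for Scalar Plants

**Theorem 3.** *Let $A=a$ be scalar and $B=D=1$.*

*a) If $|a|<1$, then $V_N\to1/(1-a^4)$.*

*b) If $|a|=1$, then $V_N/N\to e^{-\pi/2}$.*

*Proof.* a) A constant gain $K$ gives variances that increase to
$$\sum_{\tau\ge0}(a^\tau+K\tau a^{\tau-1})^2=\frac1{1-a^2}+\frac{2aK}{(1-a^2)^2}+\frac{(1+a^2)K^2}{(1-a^2)^3},$$
where the term for $\tau=0$ is $1$. The minimum over $K$ is $1/(1-a^4)$.

Conversely, take gains with $V\le V_N+1/N$. For $1\le t<N$ they are uniformly bounded, because $(a+K_t)^2\le V$. Along a subsequence of horizons, their arithmetic mean tends to some $K$. Fix $M$. For $\tau\le M$, the average of $\Psi(t,t-\tau)$ over $M<t\le N$ tends to $a^\tau+K\tau a^{\tau-1}$. Jensen's inequality gives
$$\lim_NV_N\ge\sum_{\tau\le M}(a^\tau+K\tau a^{\tau-1})^2.$$
Now let $M\to\infty$.

b) Put $f_t=\sum_{j=1}^{t-1}K_j/a$ and $g_t=t^{-1}\sum_{s=1}^tf_s-f_t$. The values $g_2,\dots,g_N$ can be chosen freely. By (5) and the usual update formula for a sample variance,
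$$\Sigma_t=\sum_{s=1}^t(1+f_t-f_s)^2=t(1-g_t)^2+\sum_{s=2}^t\frac{s}{s-1}g_s^2.\tag{13}$$
Let $H(r)=r+(1-\sqrt r)^2$ on $[0,1]$. Then $1/2\le H\le1$, and
$$\int_0^1\frac{dr}{H(r)}=\int_0^1\frac{2q\,dq}{q^2+(1-q)^2}=\frac\pi2.$$

For the lower bound, set $r_t=(V-\sum_{s=2}^tg_s^2)/t$ and $t_0=\lceil V\rceil$. For $t_0\le t\le N$, (13) gives $(1-g_t)^2\le r_t\le1$, so $g_t\ge1-\sqrt{r_t}\ge0$. Hence, for $t_0<t\le N$,
$$r_{t-1}-r_t=\frac{r_t+g_t^2}{t-1}\ge\frac{H(r_t)}{t-1}.$$
The intervals $[r_t,\,r_t+H(r_t)/(t-1)]$ therefore lie in $[0,1]$ and have disjoint interiors. Their lengths are at most $1/V$, which tends to zero by Theorem 2. Uniform continuity of $1/H$ gives
$$\frac\pi2\ge(1-o(1))\sum_{t=t_0+1}^N\frac1{t-1}\ge(1-o(1))\log\frac N{t_0}.$$
Thus $V\ge(e^{-\pi/2}-o(1))N$.

For the upper bound, let $\xi_0=e^{-\pi/2}$. Define $r(\xi)$ on $[\xi_0,1]$ by $\int_{r(\xi)}^1dr/H(r)=\log(\xi/\xi_0)$. Put $g=1-\sqrt r$ on that interval and $g=0$ on $[0,\xi_0]$, so that $g$ is continuous. The function
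$$\xi(1-g(\xi))^2+\int_0^\xi g^2$$
equals $\xi$ up to $\xi_0$. After that its derivative is $r-H(r)+g^2=0$. With $g_t=g(t/N)$, (13) gives $\Sigma_t\le\xi_0N+o(N)$ uniformly in $t$. ∎

## 4. Consequences for CS-SMPC Design

### 4.1 Loss of Recursive Feasibility

**Theorem 4.** *Under Assumption 1, suppose that $\rho\ge1$ and that $\mathcal X$ is bounded. Fix any $\mathcal X_f^\mu$ and $\Sigma_f$. Let $x_0$ be such that $\mathcal P_N(x_0,0)$ is feasible over the policies (2) for some $N\ge n_x$. Then there is a largest such horizon $N^*$. With this horizon, CS-SMPC is feasible at time $0$, and with positive probability both of its initializations are infeasible at time $1$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. The state constraints read
$$\alpha_{x,i}^\top\mu_t+\Phi^{-1}(1-p_{x,i})\big(\alpha_{x,i}^\top\Sigma_t\alpha_{x,i}\big)^{1/2}\le\beta_{x,i}.$$
They force $\mu_t\in\mathcal X$. Since $\mathcal X$ is bounded, the $\alpha_{x,i}$ span $\mathbb R^{n_x}$, and so $\operatorname{tr}\Sigma_t\le C$ for $t<N$. Theorems 1 and 2 give $V_{N-1}\to\infty$, so $N^*$ exists.

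The fallback problem at time $1$ is $\mathcal P_{N^*}(Ax_0+Bv_0,DD^\top)$. Its filter starts from $x_1-\mu_1=Dw_0$, which is the value $y_1$ of the original filter. Prepending $v_0$ to a feasible policy for this problem would thus give a feasible policy of the form (2) for $\mathcal P_{N^*+1}(x_0,0)$. This contradicts maximality, so the fallback is infeasible.

The other initialization is infeasible whenever $x_1\notin\mathcal X$. This event has positive probability because $DD^\top\succ0$. ∎

**Remark 2.** The terminal conditions cannot prevent this failure, and Section 5.1 gives an instance that satisfies them. The proof of Theorem 3(a) in [1] represents the appended input $\tilde Kx_N$ as $v_N+K_Ny_N$. The gain $K_N$ constructed there depends on the realized disturbances, whereas the convex program admits only deterministic gains. The result of [12] for full lower-triangular gains is not affected.

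### 4.2 The Anchored Filter

A *state feedback* is a policy $u_t=v_t+L_t(x_t-\mu_t)$. The policies *anchored* at it are
$$u_t=v_t'+L_t(x_t-\mu_t)+K_ty_t,\qquad y_{t+1}=(A+BL_t)y_t+Dw_t,\qquad y_0=x_0-\mu_0.\tag{14}$$
The $L_t$ are fixed, the variables are $(v_t',K_t)$, and $\mu_t$ is the mean under the new policy. States and inputs are affine in these variables. Problem (4) over (14) is therefore convex, with as many variables as over (2).

Pre-stabilized prediction is a standard device [14]. Here the anchor is updated after each solve, using the construction of Kumagai and Oguri [11]. Call a policy *affine* if $u_t$ is affine in $(x_0,w_0,\dots,w_{t-1})$. We identify it with its process $z_t=(x_t,u_t)$, $0\le t\le N$, with the conventions $u_N=0$ and $L_N=0$.

**Proposition 1** (see [11]). *Given an affine policy, the state feedback with the same means and with gains $L_t=\operatorname{Cov}(u_t,x_t)\Sigma_t^+$ has no larger $\operatorname{Cov}(z_t)$ at any time.*

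*Proof.* The residual $u_t-L_tx_t$ is uncorrelated with $x_t$. Hence
$$\operatorname{Cov}(z_t)\succeq\begin{bmatrix}I\\L_t\end{bmatrix}\Sigma_t\begin{bmatrix}I\\L_t\end{bmatrix}^\top,\qquad\Sigma_{t+1}\succeq(A+BL_t)\Sigma_t(A+BL_t)^\top+DD^\top.$$
The claim follows by induction on $t$. ∎

An *anchored step* solves (4) over (14) and then applies Proposition 1. It maps a feasible state feedback to a feasible state feedback of no greater cost.

**Proposition 2.** *Assume the terminal conditions, and let a feasible state feedback be given at time $0$. At each later time, let CS-SMPC perform an anchored step, using as anchor the previous state feedback shifted by one step and extended by $u=\tilde Kx$. Then the scheme is recursively feasible.*

*Proof.* We use the usual shift argument [3, 12]. Under the fallback initialization, the shifted feedback reproduces the previously predicted moments. The terminal conditions give the constraints for the appended step. The anchor is therefore feasible, and it belongs to (14) with $K_t=0$. ∎

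### 4.3 Convergence to the Best Affine Policy

**Assumption 2.** The sets $\mathcal X$, $\mathcal U$ and $\mathcal X_f^\mu$ are bounded polytopes, the pair $(A,Q^{1/2})$ is detectable, and the state constraints at $t=0$ hold.

Each remaining constraint of (4) has the form
$$g(z_t)=a^\top\mathbb Ez_t+\operatorname{sd}(b^\top z_t)-\beta\le0,$$
with $(a,b,\beta)$ in a bounded set independent of $N$. For the terminal covariance, we use $\operatorname{sd}(b^\top x_N)\le1$ for all $b$ with $b^\top\Sigma_fb=1$. These functions are convex and uniformly Lipschitz in $\|\cdot\|_2$.

Let $G(z)$ be the largest constraint value. By Assumption 2, an upper bound on $G(z)$ bounds every $\|z_t\|_2$, uniformly in $N$. In particular, all minima below are attained. Let $J^*$ be the optimal value of (4) over all affine policies.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and suppose that some affine policy $z^\circ$ has $G(z^\circ)\le-\eta<0$. There are constants $c\in(0,1)$ and $C$, depending on $\eta$ and on the plant, cost and constraint data but not on $N,\mu_0,\Sigma_0$, with the following properties.*

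*a) Start from $u_t=\tilde Kx_t$, where $\tilde K$ is a fixed stabilizing gain counted among the data. At most $C$ anchored steps that minimize $G$, in place of solving (4), produce a feasible state feedback.*

*b) From any feasible state feedback $z^{(0)}$, successive anchored steps are feasible and satisfy*
$$J(z^{(i)})-J^*\le(1-c)^i\big(J(z^{(0)})-J^*\big).$$

The proof compares one step with a mixture of the current policy and a better one. This device is familiar from policy iteration and hidden convexity [15, 17]; see [16] for global convergence in the unconstrained linear quadratic problem. Two further facts are needed here. The class (14) imitates every mixture to second order, and the resulting constraint errors can be absorbed locally in time.

*Proof. Step 1: stability of the anchor.* Let $z$ be a state feedback with $\|z_t\|_2\le C$, and put $F_t=A+BL_t$. Its centered state is the process $y_t$ in (14). For $t\ge1$ we have $DD^\top\preceq\Sigma_t\preceq CI$, and hence $\|L_t\|\le C$. Moreover,
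$$F_t\Sigma_tF_t^\top=\Sigma_{t+1}-DD^\top\preceq\gamma^2\Sigma_{t+1}$$
for a constant $\gamma\in[1/2,1)$. It follows that $\|F_{t-1}\cdots F_s\|\le C\gamma^{t-s}$ for $1\le s\le t\le N$.

*Step 2: imitation of mixtures.* Let $z'$ be any affine policy, and put
$$e_t=\sum_{j<t}\gamma^{t-j}\|z_j'-z_j\|_2^2.$$
We claim that for each $\theta\in[0,1/2]$ there is a policy $z^\theta$ anchored at $z$ such that
$$\begin{aligned}
g(z_t^\theta)&\le(1-\theta)g(z_t)+\theta g(z_t')+C\theta^2e_t\quad\text{for every constraint},\\
J(z^\theta)&\le(1-\theta)J(z)+\theta J(z')+C\theta^2\textstyle\sum_te_t.
\end{aligned}\tag{15}$$

Write $d_t=z_t'-z_t=(\delta x_t,\delta u_t)$ and $q_t=\delta u_t-L_t\delta x_t$. Then $\delta x_{t+1}=F_t\delta x_t+Bq_t$ and $\delta x_0=0$. Define
$$\hat q_t=\mathbb E[q_t\mid y_t],\qquad\hat x_{t+1}=F_t\hat x_t+B\hat q_t,\quad\hat x_0=0,\qquad\hat d_t=(\hat x_t,L_t\hat x_t+\hat q_t).$$
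Since $\hat q_t$ is affine in $y_t$, the policy $z^\theta=z+\theta\hat d$ has the form (14). Step 1 and the Cauchy–Schwarz inequality give $\|\hat x_t\|_2^2\le Ce_t$.

The centered Gaussian vector $q_j-\hat q_j$ is uncorrelated with $y_j,w_j,w_{j+1},\dots$, and hence with $y_t$ for every $t\ge j$. Therefore $\mathbb E[\hat d_t\mid y_t]=\mathbb E[d_t\mid y_t]$. With $\xi_t=\hat x_t-\mathbb E[\hat x_t\mid y_t]$, we obtain
$$z_t^\theta=\mathbb E\big[(1-\theta)z_t+\theta z_t'\mid y_t\big]+\theta(\xi_t,L_t\xi_t).$$
The last term is centered and independent of $y_t$. Also $\xi_0=0$ and $\|\xi_t\|_2^2\le Ce_t$. Jensen's inequality now proves the cost bound in (15).

For a constraint, put $s_0=\operatorname{sd}(b^\top z_t)$ and $\bar s=(1-\theta)s_0+\theta\operatorname{sd}(b^\top z_t')$. For $t\ge1$, the inequality $\Sigma_t\succeq DD^\top$ gives $\|[I\ \ L_t^\top]b\|\le Cs_0$. Hence, for all $t$,
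$$\operatorname{sd}(b^\top z_t^\theta)^2\le\bar s^2+C\theta^2s_0^2e_t.$$
Since $s_0\le2\bar s$ and $s_0\le C$, this implies $\operatorname{sd}(b^\top z_t^\theta)\le\bar s+C\theta^2e_t$. The means mix exactly, so (15) follows.

*Step 3: proof of a).* The initial policy has $G\le C$, and $G$ never increases. Step 1 therefore applies uniformly to all iterates. Take $z'=z^\circ$, so that $e_t\le C$. While $G(z)>0$, (15) gives
$$G(z^\theta)\le G(z)-\theta\eta+C\theta^2.$$
For a small constant $\theta$, each step lowers $G$ by a fixed amount.

*Step 4: a target with local slack.* Let $z$ be a feasible state feedback and let $z^*$ be optimal. Put $\Gamma=J(z)-J^*$ and $\psi_t=\|z_t-z_t^*\|_2^2\le C$.

Since $z^*$ minimizes a convex quadratic over a convex set, $\Gamma$ is at least the quadratic cost of $z-z^*$. This difference obeys the noise-free dynamics from a zero initial state. Choose $H$ such that $A+HQ^{1/2}$ is Schur stable, and write those dynamics as
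$$\delta x_{t+1}=(A+HQ^{1/2})\delta x_t-HQ^{1/2}\delta x_t+B\delta u_t.$$
Together with $R\succ0$, this gives $\sum_t\psi_t\le C\Gamma$.

For small constants $\kappa,\varsigma>0$, set
$$\epsilon_t=\varsigma\sum_{j=0}^N(1+\kappa)^{-|t-j|}\psi_j.$$
We require $\gamma(1+\kappa)\le(1+\gamma)/2$. Then, with $C$ independent of $\kappa$ and $\varsigma$,
$$|\epsilon_{t+1}-\epsilon_t|\le\kappa\epsilon_t,\qquad\sum_{j\le t}\gamma^{t-j}\epsilon_j\le C\epsilon_t,\qquad\epsilon_t\le\frac{C\varsigma}\kappa,\qquad\sum_t\epsilon_t\le\frac{C\varsigma}\kappa\Gamma.\tag{16}$$
Define
$$z_t'=z_t^*+\epsilon_t(z_t^\circ-z_t^*)+(r_t,L_tr_t),$$
where
$$r_0=0,\qquad r_{t+1}=F_tr_t+(\epsilon_t-\epsilon_{t+1})(x_{t+1}^\circ-x_{t+1}^*).$$
This process is causal, and substitution shows that it satisfies (1). It is therefore an affine policy.

By Step 1 and (16), $\|(r_t,L_tr_t)\|_2\le C\kappa\epsilon_t$. If all $\epsilon_t\le1$, convexity and the Lipschitz bounds give
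$$g(z_t')\le-(\eta-C\kappa)\epsilon_t,\qquad\|z_t'-z_t^*\|_2\le C\epsilon_t,\qquad J(z')\le J^*+C\textstyle\sum_t\epsilon_t.$$
Fix $\kappa$ first and then $\varsigma$, small enough that $\epsilon_t\le1$, $g(z_t')\le-\eta\epsilon_t/2$ and $J(z')\le J^*+\Gamma/2$.

*Step 5: proof of b).* Constants may now depend on $\kappa$ and $\varsigma$. Since $\psi_t\le\epsilon_t/\varsigma$, we have $\|z_t'-z_t\|_2^2\le C\epsilon_t$. By (16), $e_t\le C\epsilon_t$ and $\sum_te_t\le C\Gamma$. Thus (15) gives
$$g(z_t^\theta)\le-\theta(\eta/2-C\theta)\epsilon_t,\qquad J(z^\theta)-J^*\le(1-\theta/2+C\theta^2)\Gamma.$$
For a small constant $\theta$, the policy $z^\theta$ is feasible and has gap at most $(1-\theta/4)\Gamma$. The anchored step does at least as well. ∎

**Remark 3.** Theorem 5 counts convex programs with $O(N)$ variables. Their constraints are dense, so it is not a claim of linear running time.

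## 5. Illustrative Examples

### 5.1 Almost Sure Infeasibility

Let $A=B=D=Q=R=1$ and fix any $N\ge2$. Give every chance constraint the risk $p\in(0,1/4)$, and put $q=\Phi^{-1}(1-p)$. Take $\beta>q\sqrt N$ and
$$\mathcal X=\mathcal U=[-\beta,\beta],\qquad\mathcal X_f^\mu=[q-\beta,\beta-q],\qquad\Sigma_f=1,\qquad\tilde K=-1,\qquad P_{\rm mean}=2.$$
These data satisfy the hypotheses of Theorem 3 in [1]. From $x_0=0$, a feasible policy is given by $K_{N-1}=-1$ with all other parameters zero.

For an initial variance $\Sigma_0$, the terminal variance under (2) is
$$\Psi(N,0)^2\Sigma_0+\sum_{s=1}^{N-1}\Psi(N,s)^2+1.$$
If $\Sigma_0>0$, the terminal constraint forces $\Psi(N,0)=\Psi(N,1)=0$, and (7b) then gives $K_0=0$. So every feasible policy predicts $\Sigma_1=\Sigma_0+1$, and this also holds when $\Sigma_0=0$.

Each consecutive fallback therefore raises the initial variance by one. After $M>\beta^2/q^2$ consecutive states outside $\mathcal X$, both initializations are infeasible. Given any past, the next state lies outside $\mathcal X$ with probability at least $2(1-\Phi(\beta))>0$. Hence CS-SMPC becomes infeasible in finite time with probability one. By Proposition 2, the anchored scheme stays feasible on the same data.

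### 5.2 Actuator Placement in an Integrator Chain

Let $A$ be a single Jordan block of size $m$ with eigenvalue one, so that $(A-I)e_i=e_{i-1}$ with $e_0=0$. With the single input direction $e_m$, we have $\nu=m$. The gains then improve on the open loop by at most a constant factor.

Now add an input direction $e_r$ with $1\le r<m$. Then $\mathcal B_k=\{0\}$ for $k<r$. For $r\le k<m$, we have $\langle A\mid\mathcal B_k\rangle=\operatorname{span}(e_1,\dots,e_r)$, while $\mathcal R(S^k)=\operatorname{span}(e_1,\dots,e_{m-k})$. Therefore
$$\nu=\max(r,m-r).$$
Every value allowed by Theorem 2 occurs, and the exponent is smallest when the second actuator is in the middle of the chain.

### 5.3 The Plants of Okamoto and Tsiotras

The planar plant in [1] has two simple eigenvalues with $\rho^2=1.0096$. Theorem 1 gives $V_N\asymp1.0096^{N/2}$, against $1.0096^N$ without feedback. Its state constraint is a half-plane, so Theorem 4 does not apply.

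The vehicle model in [1] has one input, two stable modes, and a Jordan block of size two at the eigenvalue one. Theorem 2 gives $V_N\asymp N^3$, the same order as with no feedback. Its box constraints are thus infeasible under (2) for all sufficiently long horizons. This asymptotic statement does not contradict the simulations reported there for $N=8$.

## 6. Conclusions

For controllable plants with nondegenerate noise, feedback from the uncontrolled noise filter halves the exponential growth rate of the variance when $\rho>1$. When $\rho=1$, it leaves polynomial growth whose exact order is given by (9). In both cases, bounded state constraints impose a longest feasible horizon, at which CS-SMPC is not recursively feasible. Anchoring the filter restores recursive feasibility. Under the hypotheses of Theorem 5, repeated anchoring also approaches the optimal value of full disturbance feedback.

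We have not determined the polynomial factor in Theorem 1 for multi-input plants with defective dominant eigenvalues. Degenerate noise, time-varying plants and the closed-loop cost of the anchored scheme are also left open.
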